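# Block Erasure Channel and Block z-Channel with Arbitrary Decoders under a Square-Root Distance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols treat a failed block as lost, although the decoder may have delivered a wrong codeword. For Gaussian noise of unit variance in $N$ dimensions, Han et al. justified this practice for bounded-distance decoders with disjoint decision balls, which requires a squared minimum distance of about $4N$ or more. We show that $D_{\min}^2\gg\sqrt{N\ln(e/\varepsilon)}+\ln(e/\varepsilon)$ suffices, for every codebook, every prior and every decoder of block error rate $\varepsilon$. A few further calls to that decoder turn all but a vanishing fraction of its errors into erasures, and the error rate grows by a factor of only $1+o(1)$. No redundancy is added. The square-root order cannot be lowered if priors are arbitrary, nor, at fixed $\varepsilon\le1/20$, for equiprobable codewords if the decoder is used as a black box. For maximum likelihood decoding, two calls give a dimension-free bound with a sharp exponent. We also prove that, for equiprobable spherical or PSK codes at non-vanishing error rates, the usual distance test never achieves such a conversion of the maximum likelihood decoder, and the information-density test can do so only at capacity.

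## I. Introduction

The block error rate (BLER) counts two events. In a *confusion* the decoder delivers a wrong codeword, and in an *erasure* it delivers nothing. Retransmission schemes and outer erasure codes are designed as though only erasures occurred.

Han et al. [1] asked whether this assumption holds at finite blocklength without a separate error-detecting code. They studied the additive white Gaussian noise (AWGN) channel with a decoder whose decision regions are disjoint balls, and found confusions to be extremely rare. Disjointness, their *no-list condition*, forces $D_{\min}^2\gtrsim4N$ in units of the noise variance. Their rate-one-bit examples therefore need $E_b/N_0\ge6.6$ dB. Good codes operate several decibels lower, where the balls overlap, and they are decoded by many different algorithms.

We answer the question without the no-list condition and without assumptions on the decoder. Given a decision $\hat x$, we slightly amplify the apparent noise $y-\hat x$ and decode again. A correct decision usually survives, because the new input is almost a legitimate channel output. A wrong decision usually does not, because the amplification moves the input toward the transmitted codeword.

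This leads to four results.

1. If $D_{\min}^2\gg\sqrt{N\ln(e/\varepsilon)}+\ln(e/\varepsilon)$, every decoder of BLER $\varepsilon$ can detect almost all of its own errors at a vanishing relative cost in BLER (Theorem 1 and Corollary 1).
2. For maximum likelihood (ML) decoding, amplification by $\lambda$ costs exactly $20\log_{10}\lambda$ dB. It leaves at most a fraction $e^{-(1-1/\lambda)D_{\min}^2/2}$ of the errors undetected (Theorem 2).
3. The square-root order is necessary for unequal priors, and for black-box procedures with equal priors (Theorem 3).
4. In the waterfall region of spherical and PSK codes, a threshold on the distance cannot replace the second decoding. Neither can a threshold on the information density, unless the code achieves capacity (Theorem 4).

Sec. II discusses earlier work and Sec. III defines the decoder. Sec. IV proves the confusion bounds, and Sec. V states the two impossibility results. Sec. VI treats idle blocks, Sec. VII explicit codes, and Sec. VIII fading. Sec. IX concludes.

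## II. Related Work

Forney [2] identified the optimal erasure rule, which needs the sum of the likelihoods of all codewords, and analyzed it for random codes. Hayashi and Tan [3] showed that random codes near capacity combine a constant total error probability with an undetected error probability $e^{-\Theta(\sqrt N)}$. Finite-length random-coding bounds appear in [4], [5], and the same trade-off is studied in [6]. Bounds for a given linear code are available in terms of its weight spectrum [7]. Our main bounds concern an individual code and an individual decoder, and use only the minimum distance.

Besides [1], the closest distance-only result is the sharp threshold theorem of Tillich and Zémor [8]. Start from a constant ML error rate for a linear code, and reduce the noise amplitude by a fraction $\eta$. Their isoperimetric argument gives an error exponent of about $\eta^2D_{\min}^2/8$. Theorem 2 gives the confusion exponent $\eta D_{\min}^2/2$. This linear dependence on $\eta$ lets confusions vanish before the BLER has changed.

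Several of our ideas have antecedents elsewhere. Checking a program by calling it on related inputs is due to Blum and Kannan [9], and decoders are probed with perturbed inputs in the error impulse method [10]. Scaling about nearest points goes back to Kneser [11]. Our BLER bound adapts the recurrence argument of Poincaré and Kac [12]. Theorem 3 uses the mechanism behind the square-root law of covert communication [13]. The count of light Reed–Muller codewords in Appendix C follows Kaufman, Lovett and Porat [14].

## III. Self-Checked Decoding with Erasures

A codeword $x$ is drawn from a finite codebook $\mathcal X\subset\mathbb R^N$ according to an arbitrary prior. The receiver observes $y=x+w$. Lengths are measured in noise standard deviations, so $w\sim\mathcal N(0,I_N)$; its density is denoted by $\phi$. The minimum Euclidean distance of $\mathcal X$ is $D_{\min}$.

A *decoder* is any measurable map $g:\mathbb R^N\to\mathcal X\cup\{\perp\}$, where $\perp$ denotes an erasure. Its BLER is
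$$\varepsilon(g)=P(g(y)\ne x)=P_{\rm con}(g)+P_{\rm ers}(g).$$
For $s\in\mathbb R^N$ and $\Delta>0$, let $P_g(s,\Delta)$ be the probability that $g(s+w)$ is a codeword at distance at least $\Delta$ from $s$. Averaging $P_g(x,D_{\min})$ over the prior gives $P_{\rm con}(g)$.

The *checked decoder* $g^\star$ has a radius $R$, a gain $\lambda>1$ and a number of probes $L\ge1$. It works as follows.

1. Compute $\hat x=g(y)$. Erase if $\hat x=\perp$ or $\|y-\hat x\|>R$.
2. Output $\hat x$ if $g\big(\hat x+\lambda^j(y-\hat x)\big)=\hat x$ for at least one $j\in\{1,\dots,L\}$. Otherwise erase.

This takes at most $L+1$ calls to $g$ and $O(LN)$ further operations. It needs no description of the codebook, and the balls of radius $R$ may overlap.

Along a sequence of codes, we call a conversion of $g$ into a decoder $g'$ *lossless* if
$$\varepsilon(g')\le(1+o(1))\,\varepsilon(g)\qquad\text{and}\qquad P_{\rm con}(g')=o(\varepsilon(g)).$$

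**Lemma 1.** *Let $a>1$ and $u=x+a(y-x)$. For every $s\in\mathbb R^N$,*
$$\|y-s\|^2=\frac1a\|u-s\|^2-(a-1)\|y-x\|^2+\Big(1-\frac1a\Big)\|x-s\|^2. \tag{1}$$

*Proof.* Put $r=y-x$ and $v=x-s$, so that $u-s=ar+v$. Both sides expand to $\|r\|^2+2\langle r,v\rangle+\|v\|^2$. ∎

## IV. Confusion Probability Bounds

### A. Arbitrary Decoders

**Proposition 1.** *Let $R^2\ge N$, $p=P(\|w\|>R)$ and $K=\lambda^{-LN}e^{(\lambda^{2L}-1)R^2/2}$. For every decoder $g$, every $s\in\mathbb R^N$ and every $\Delta>0$,*
$$\varepsilon(g^\star)\le(1+K/L)\,\varepsilon(g)+p, \tag{2}$$
$$P_{g^\star}(s,\Delta)\le L\,e^{-(1-1/\lambda)\Delta^2/2}\,\big(K\,P_g(s,\Delta)+p\big). \tag{3}$$

*Proof.* Since $R^2\ge N$, the function $a\mapsto a^{-N}e^{(a^2-1)R^2/2}$ increases on $[1,\infty)$. It is therefore at most $K$ at each $a=\lambda^j$ with $1\le j\le L$.

*Proof of (2).* Fix the transmitted codeword $x$ and define
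$$G=\{w:g(x+w)=x\},\qquad B=\{w\in G:\ \|w\|\le R,\ \lambda^jw\notin G\text{ for }1\le j\le L\}.$$
The checked decoder fails only if $w\notin G$, or $\|w\|>R$, or $w\in B$.

The sets $\lambda B,\dots,\lambda^LB$ lie outside $G$. They are also pairwise disjoint: if $\lambda^iw=\lambda^jw'$ with $w,w'\in B$ and $i<j$, then $w=\lambda^{j-i}w'\notin G$, a contradiction. For $a=\lambda^j$,
$$P(w\in aB)=\int_Ba^Ne^{-(a^2-1)\|w\|^2/2}\phi(w)\,dw\ge\frac{P(w\in B)}K.$$
Hence $L\,P(w\in B)\le K\,P(w\notin G)$. Averaging over $x$ gives (2).

*Proof of (3).* Let $y=s+w$. Fix $a=\lambda^j$ and a codeword $x$ with $\|x-s\|\ge\Delta$. The probe $u=x+a(y-x)$ has density $a^{-N}\phi(y-s)$. Where $\|y-x\|\le R$, identity (1) bounds this density by $e^{-(1-1/a)\Delta^2/2}h(u)$, with
$$h(u)=a^{-N}(2\pi)^{-N/2}\exp\Big(-\frac{\|u-s\|^2}{2a}+\frac{(a-1)R^2}2\Big).$$
The probability that probe $j$ confirms $x$ is thus at most
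$$e^{-(1-1/\lambda)\Delta^2/2}\int_{g^{-1}(x)}h(u)\,du.$$

The function $h$ does not depend on $x$, and the sets $g^{-1}(x)$ are disjoint. Summing over $x$ therefore gives a single integral over their union $U$, which satisfies $P(s+w\in U)=P_g(s,\Delta)$. Comparing exponents shows that
$$h(u)\le\begin{cases}K\,\phi(u-s),&\|u-s\|\le aR,\\[2pt] a^{-N}\phi\big((u-s)/a\big),&\|u-s\|>aR.\end{cases}$$
The second expression integrates to $p$ over its range. So $\int_Uh\le K\,P_g(s,\Delta)+p$, and summing over $j$ proves (3). ∎

**Theorem 1.** *Let $0<\varepsilon\le1$ and $L\ge1$, and set*
$$t=\ln\frac{eL}\varepsilon,\qquad S=\sqrt{Nt}+t,\qquad R^2=N+2S,\qquad\lambda=e^{1/(4LS)}.$$
*For every codebook, every prior and every decoder with $\varepsilon(g)\le\varepsilon$,*
$$\varepsilon(g^\star)\le\Big(1+\frac3L\Big)\varepsilon,\qquad P_{\rm con}(g^\star)\le3L\,\varepsilon\,\exp\Big(-\frac{D_{\min}^2}{10LS}\Big). \tag{4}$$
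*More generally, for all $s\in\mathbb R^N$ and $\Delta>0$,*
$$P_{g^\star}(s,\Delta)\le\big(2L\,P_g(s,\Delta)+\varepsilon\big)\exp\Big(-\frac{\Delta^2}{10LS}\Big). \tag{5}$$

*Proof.* The chi-squared tail bound $P(\|w\|^2>N+2\sqrt{Nt}+2t)\le e^{-t}$ of [15] gives $p\le\varepsilon/L$.

Since $t\ge1$, we have $S\ge2$ and $R^2\le2S^2$. Let $b=L\ln\lambda=1/(4S)\le1/8$. Using $e^{2b}-1\le2b+3b^2$,
$$\ln K\le b(R^2-N)+\tfrac32b^2R^2\le\tfrac12+\tfrac3{16}<\ln2.$$
Moreover $1-1/\lambda\ge1/(5LS)$. Substituting into (2) and (3) gives the BLER bound and (5). Averaging (5) over the prior with $\Delta=D_{\min}$ gives the confusion bound. ∎

**Corollary 1.** *Consider any sequence of codebooks, priors and decoders, and let $t_0=\ln(e/\varepsilon(g))$. Suppose that*
$$\Gamma\triangleq\frac{D_{\min}^2}{\sqrt{Nt_0}+t_0}\to\infty. \tag{6}$$
*Then the checked decoder with $\varepsilon=\varepsilon(g)$ and any $L\to\infty$ satisfying $L^3\le\Gamma$ is lossless. In particular, $P_{\rm ers}(g^\star)/\varepsilon(g)\to1$.*

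*Proof.* We have $t=t_0+\ln L\le Lt_0$. So the exponent in (4) is at least $\Gamma/(10L^2)\ge L/10$, and $3Le^{-L/10}\to0$. Finally $\varepsilon(g^\star)\ge\varepsilon(g)$, because the check only erases. ∎

The size of the codebook appears nowhere in these bounds. They hold at all rates, and for belief propagation, successive cancellation and list decoding alike.

### B. Maximum Likelihood Decoders

The constants in Theorem 1 make it informative mainly for long blocks. For the nearest-neighbor decoder $g_{\rm ML}$ there is a bound that is also useful for short ones. Let $\varepsilon_{\rm ML}(\lambda)$ be its BLER when the noise is $\lambda w$.

**Theorem 2.** *Take $g=g_{\rm ML}$, $L=1$, $R=\infty$ and any $\lambda>1$. For every codebook and prior,*
$$\varepsilon(g^\star)=\varepsilon_{\rm ML}(\lambda),\qquad P_{\rm con}(g^\star)\le\varepsilon(g^\star)\,e^{-(1-1/\lambda)D_{\min}^2/2}. \tag{7}$$
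*The coefficient $(1-1/\lambda)/2$ cannot be increased.*

*Proof.* A Voronoi cell is convex and contains its codeword in its interior. Hence $g(x+\lambda w)=x$ implies $g(x+w)=x$, which proves the equality.

Now let the codeword $s$ be sent, and let $x\ne s$ be accepted. The probe $u$ lies in the cell of $x$, so $\lambda\|y-x\|=\|u-x\|\le\|u-s\|$. By (1),
$$\|y-s\|^2\ge\lambda^{-2}\|u-s\|^2+(1-1/\lambda)D_{\min}^2.$$
On this cell, the density of $u$ is therefore at most $e^{-(1-1/\lambda)D_{\min}^2/2}$ times the density of $s+\lambda w$. Summing over $x\neq s$ and averaging over $s$ gives (7).

For sharpness, take two codewords at distance $D\to\infty$, and let $\bar\Phi$ be the standard normal tail. Then
$$\frac{P_{\rm con}(g^\star)}{\varepsilon(g^\star)}=\frac{\bar\Phi\big(D-\frac D{2\lambda}\big)}{\bar\Phi\big(\frac D{2\lambda}\big)}\sim\frac{e^{-(1-1/\lambda)D^2/2}}{2\lambda-1}.\qquad∎$$

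## V. Limits of the Conversion

### A. Necessity of the Square-Root Distance

A *black-box procedure* receives $y$, calls $g$ adaptively at points of its choice, and outputs a decision. It may be randomized. When the codebook and $g$ are random, it may know their distribution, but it sees their realization only through $y$ and its calls.

**Theorem 3.** *Let $0<\varepsilon\le1/20$.*

*(a) If $N\ge512\ln(1/\varepsilon)$, there are a codebook with $D_{\min}^2\ge\sqrt{N\ln(1/\varepsilon)/2}$ and a non-uniform prior with the following property. Some decoder has BLER $\varepsilon$, but every decoder with BLER at most $2\varepsilon$ has $P_{\rm con}\ge0.3\,\varepsilon$.*

*(b) Fix $\varepsilon$ and let $N$ be large. There are a random pair of equiprobable codewords with $D_{\min}^2=\sqrt N$ and a random decoder of average BLER $\varepsilon+o(1)$ with the following property. Every black-box procedure with at most $\exp(N^{1/9})$ calls and average BLER at most $2\varepsilon$ has average $P_{\rm con}\ge0.3\,\varepsilon$.*

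*Proof.* See Appendix A. ∎

At fixed $\varepsilon$, an arbitrarily slowly growing number of calls thus suffices when $D_{\min}^2\gg\sqrt N$. No polynomial number suffices in general when $D_{\min}^2=\sqrt N$.

### B. Insufficiency of Threshold Tests

The decoder of [1] is ML decoding followed by a distance test, and [3], [4] apply a threshold to the information density. Both tests accept a decision $\hat x$ when $\imath(\hat x;y)\ge\theta$, where
$$\imath(x;y)=\ln\frac{\phi(y-x)}{q(y)}.$$
Let $g_\theta$ be ML decoding followed by this test. We take equiprobable codewords with $\|x\|^2=N\gamma$ and consider three cases.

- **(D)** The distance test, $q\equiv1$.
- **(G)** Here $q$ is the density of $\mathcal N(0,(1+\gamma)I_N)$, and $C=\frac12\ln(1+\gamma)$.
- **(P)** The codewords use a fixed PSK alphabet, $q$ is the output density for independent uniform symbols, and $C$ is the PSK capacity in nats per real dimension.

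**Theorem 4.** *Fix $\varepsilon_0\in(0,\frac12)$, $\delta>0$ and a compact range of $\gamma$ in $(0,\infty)$. There is $\kappa>0$ such that the following holds for all large $N$. Suppose that $\varepsilon_0\le\varepsilon(g_{\rm ML})\le1-\varepsilon_0$. In cases (G) and (P), suppose also that $\ln|\mathcal X|\le N(C-\delta)$. Then, for every threshold $\theta$,*
$$\varepsilon(g_\theta)-\varepsilon(g_{\rm ML})+P_{\rm con}(g_\theta)\ge\kappa. \tag{8}$$

*Proof.* See Appendix B. ∎

In this regime the distance test is not lossless for any code, and the information-density test can be lossless only for capacity-achieving codes. The checked decoder is lossless whenever $D_{\min}^2\gg\sqrt N$.

## VI. Block z-Channel

Suppose that the transmitter may be idle, in which case $y=w$. As in [1], the decoder is left unchanged. A *false alarm* occurs if it outputs a codeword in an idle block.

**Corollary 2.** *Let $E_{\min}=\min_{x\in\mathcal X}\|x\|^2>0$. The checked decoder of Theorem 1 satisfies*
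$$P_{\rm fa}\le3L\exp\Big(-\frac{E_{\min}}{10LS}\Big).$$

*Proof.* Apply (5) with $s=0$ and $\Delta^2=E_{\min}$. ∎

Assume (6), with $E_{\min}$ of order $N$, $\varepsilon\ge N^{-O(1)}$ and $L$ growing slowly. Then $P_{\rm fa}\le\exp(-N^{1/2-o(1)})$. Confusions and false alarms are both $o(\varepsilon)$, which is the block z-channel.

## VII. Results for Explicit Codebooks

We use BPSK with symbol energy $\gamma$, so a code of Hamming distance $d$ has $D_{\min}^2=4\gamma d$.

**Corollary 3.** *Let $\gamma$ stay in a compact subset of $(0,\infty)$. A lossless checked decoder exists in each of the following cases.*

*(a) The decoder is arbitrary, $\varepsilon(g)\ge N^{-O(1)}$, and $d/\sqrt{N\ln N}\to\infty$.*

*(b) The decoder is ML, $\varepsilon(g)\ge\exp(-N^{1/10})$, and the code is a subcode of the Reed–Muller code $\mathrm{RM}(r,m)$ with $N=2^m$ and $r\le m/2+o(m)$.*

*Proof.* Part (a) follows from Corollary 1. For (b), see Appendix C. ∎

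Part (a) covers asymptotically good codes, primitive BCH codes of fixed rate, and Reed–Muller codes of fixed rate below $1/2$. Part (b) covers Reed–Muller codes of every fixed rate. It also covers polar codes of fixed rate below the capacity of their design channel, whose generator rows have weight at least $N^{1/2-o(1)}$ as a consequence of [16].

Table I evaluates (7) for three rate-$1/2$ codes at $E_b/N_0=4$ dB with $\lambda=10^{1/20}$. The BLER of the checked decoder is then exactly the ML BLER at 3 dB. The entries are computed from the formulas and are not simulated.

**Table I.** Guaranteed share of confusions among block errors, and the smallest $E_b/N_0$ allowed by the no-list condition at BLER $0.05$.

| Code $(N,k,d)$ | Bound on $P_{\rm con}/\varepsilon$ at 4 dB | No-list onset |
|---|---|---|
| Reed–Muller $(32,16,8)$ | $1.3\times10^{-2}$ | 7.6 dB |
| Extended BCH $(128,64,22)$ | $6.1\times10^{-6}$ | 8.5 dB |
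| Reed–Muller $(512,256,32)$ | $2.6\times10^{-8}$ | 12.5 dB |

## VIII. Fading Channels

Let $y=Hx+w\in\mathbb R^N$, where the random matrix $H$ is independent of $(x,w)$ and known to the receiver. Run the check with $H\hat x$ in place of $\hat x$.

Proposition 1 then holds conditionally on $H$. Its bounds are linear in the error probabilities of $g$, so they can be averaged. The BLER bound in (4) is unchanged, and for every $\Delta>0$,
$$P_{\rm con}(g^\star)\le P\Big(\min_{x\ne x'}\|H(x-x')\|<\Delta\Big)+3L\,\varepsilon\,e^{-\Delta^2/(10LS)}.$$

## IX. Conclusion and Outlook

Over AWGN, the block erasure abstraction needs neither disjoint decision balls nor check bits. Under condition (6), any decoder can provide it by checking its own output, with asymptotically unchanged BLER.

We have not determined the weakest distance condition when the codewords are equiprobable and the receiver may use the whole codebook. Theorem 3 does not cover that case, and the Voronoi geometry might permit a weaker condition there. Extending Theorem 1 to non-Gaussian channels is a second open direction.

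## Appendix A: Proof of Theorem 3

Let $v,v'$ be independent copies of a bounded random vector, independent of $w$. The likelihood ratio of $v+w$ with respect to $w$ has second moment $\mathbb Ee^{\langle v,v'\rangle}$. By Cauchy–Schwarz, every set $A$ satisfies
$$P(v+w\in A)^2\le P(w\in A)\;\mathbb Ee^{\langle v,v'\rangle}. \tag{9}$$
The same holds for randomized tests.

**Part (a).** Let $E=\sqrt{N\ln(1/\varepsilon)/2}$, so that $E\le N/32$, and let $J=\lceil4e^E\rceil$. Draw $x_1,\dots,x_J$ independently and uniformly from $\{\pm\sqrt{E/N}\}^N$. Then
$$\mathbb E\Big[\frac1{J^2}\sum_{i,j}e^{\langle x_i,x_j\rangle}\Big]\le\frac14+\cosh^N(E/N)\le\frac14+e^{E^2/(2N)}\le\frac54\,\varepsilon^{-1/4}.$$
By Markov's inequality, the bracketed quantity is at most $2\varepsilon^{-1/4}$ with probability at least $3/8$.

By Hoeffding's inequality, some pair $i\neq j$ has $\langle x_i,x_j\rangle>E/2$ with probability at most $J^2e^{-N/8}\le25e^{-N/16}<3/8$. Fix a realization that satisfies the first bound and has no such pair. The codebook $\{0,x_1,\dots,x_J\}$ then has $D_{\min}^2\ge E$.

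Give $0$ the prior $1-\varepsilon$ and each $x_j$ the prior $\varepsilon/J$. The constant decoder $g\equiv0$ has BLER $\varepsilon$.

Now take any decoder with BLER at most $2\varepsilon$, and let $A$ be the set where its output is not $0$. Then $P(w\in A)\le2\varepsilon/0.95$. For $v$ uniform on the $x_j$, (9) gives
$$P(v+w\in A)\le2.1\,\varepsilon^{3/8}<0.7.$$
So $P_{\rm con}\ge0.3\,\varepsilon$.

**Part (b).** Put $D=N^{1/4}$ and $c=N^{1/16}$. Define $0<b<b'$ by $\bar\Phi(b)=2\varepsilon$ and $\bar\Phi(b')=3\varepsilon/2$. Let $\xi,\zeta$ be independent uniform unit vectors. The codewords are $0$ and $D\xi$. The decoder outputs $D\xi$ on
$$G=\{u:\ \|u\|\le\sqrt N+c,\ \ \langle u,\xi\rangle\ge D-c,\ \ \langle u,\zeta\rangle\ge-b\}$$
and outputs $0$ elsewhere. Its average error probability tends to $0$ when $0$ is sent, and to $\bar\Phi(b)$ when $D\xi$ is sent. Its average BLER is thus $\varepsilon+o(1)$.

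Consider the run of the procedure in which every call is answered by $0$. Its queries and output depend only on $y$ and the procedure's coins. The actual run coincides with it unless one of these queries lies in $G$.

We use the following standard fact. For a uniform unit vector in $\mathbb R^m$, the inner product with a fixed unit vector has moment generating function at most $e^{s^2/(2m)}$. It therefore exceeds $c/\sqrt m$ in absolute value with probability at most $2e^{-c^2/2}$. A union bound over $\exp(N^{1/9})$ queries leaves this probability $o(1)$.

*Suppose $0$ is sent.* The queries are independent of $\xi$. With probability $1-o(1)$, every query of norm at most $\sqrt N+c$ has $\langle u,\xi\rangle\le2c$, so none lies in $G$. Let $A$ be the event that the all-zero run does not output $0$. The BLER assumption gives $P(A\mid0\text{ sent})\le4\varepsilon+o(1)$.

*Suppose $D\xi$ is sent.* Since $\mathbb Ee^{D^2\langle\xi,\xi'\rangle}\le e^{1/2}$, inequality (9) gives $P(A)\le0.58$ for large $N$. With probability $1-o(1)$,
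$$\big|\|y\|-\sqrt N\big|\le c,\qquad|\langle y,\xi\rangle-D|\le c.$$
Write each query as $u=\rho y+u^\perp$ with $u^\perp\perp y$. Given $y$, the laws of $\xi$ and $\zeta$ are invariant under rotations fixing $y$. Hence, with probability $1-o(1)$, all queries satisfy
$$|\langle u^\perp,\xi\rangle|,\ |\langle u^\perp,\zeta\rangle|\le\frac{c\,\|u^\perp\|}{\sqrt{N-1}}.$$

Assume these events, and assume also that $\langle y,\zeta\rangle\le-b'$. If a query meets the first two conditions defining $G$, then $\rho\langle y,\xi\rangle\ge D-3c$. This gives $\rho\ge1-4c/D$, and therefore
$$\|u^\perp\|^2=\|u\|^2-\rho^2\|y\|^2=O(Nc/D).$$
It follows that
$$\langle u,\zeta\rangle\le-\rho b'+O\big(c\sqrt{c/D}\big)\le-b'+o(1)<-b.$$
So no query lies in $G$, and the procedure outputs the wrong codeword $0$ unless $A$ occurs.

Finally, $\zeta$ is independent of $y$ and the coins. Given these, the event $\langle y,\zeta\rangle\le-b'$ has probability $3\varepsilon/2+o(1)$ whenever $|\|y\|-\sqrt N|\le c$. Thus
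$$P_{\rm con}\ge\tfrac12\cdot0.42\cdot\tfrac32\,\varepsilon-o(1)\ge0.3\,\varepsilon.\qquad∎$$

## Appendix B: Proof of Theorem 4

Suppose that the left side of (8) tends to zero along a sequence with $N\to\infty$. All implied constants below are uniform over the range of $\gamma$.

**Step 1: the error event is a threshold event.** Let $\mathcal V$ be the event that ML decoding is correct, and let $\mathcal A=\{\imath(x;y)\ge\theta\}$ for the transmitted $x$. Then $P(\mathcal V\setminus\mathcal A)=\varepsilon(g_\theta)-\varepsilon(g_{\rm ML})$. On $\mathcal A\setminus\mathcal V$, the wrong ML decision also passes the test. Hence $P(\mathcal V\triangle\mathcal A)\to0$.

By symmetry, $\imath(x;y)$ has the same law for all codewords. This is the law of a sum of $\Theta(N)$ i.i.d. terms with positive variance and finite third moment. Since $P(\mathcal A)$ stays away from $0$ and $1$, the Berry–Esseen theorem gives $\theta=\mathbb E\imath+O(\sqrt N)$. It also shows that
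$$\mathcal E=\{\theta\le\imath(x;y)\le\theta+N^{1/4}\}$$
has probability $\Theta(N^{-1/4})$. The ramp function $\varphi=\min\{1,(\imath-\theta)^+N^{-1/4}\}$ therefore satisfies
$$\mathbb E(1_{\mathcal V}-\varphi)^2\to0. \tag{10}$$
Write $\mathbb E'$ for expectation conditioned on $\mathcal E$, and $|Z|_2=(\mathbb E'\|Z\|^2)^{1/2}$.

**Step 2: fluxes between Voronoi cells cancel.** Let $\psi$ be a smooth bounded vector field with bounded derivative, and put
$$T=\langle\psi(y),w\rangle-\operatorname{div}\psi(y).$$
The function $F(y)=\max_x\phi(y-x)$ is Lipschitz and decays rapidly. Splitting the identity $\int\operatorname{div}(F\psi)=0$ over the Voronoi cells gives $\mathbb E[1_{\mathcal V}T]=0$, because the prior is uniform.

Gaussian integration by parts gives
$$\mathbb E[\varphi T]=N^{-1/4}P(\mathcal E)\,\mathbb E'\langle\nabla_y\imath,\psi(y)\rangle,\qquad\mathbb ET^2\le\mathbb E\|\psi\|^2+\mathbb E\|\nabla\psi\|_{\rm HS}^2.$$

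Fix $\tau\in(0,1)$ and let $u=y+\sqrt\tau z$, with $z$ an independent standard normal vector. For a measurable field $f$ with $\|f\|\le1$, take $\psi(y)=\mathbb E_zf(y+\sqrt\tau z)$. Bessel's inequality gives $\|\nabla\psi\|^2_{\rm HS}\le1/\tau$.

Now $\mathbb E[\varphi T]=\mathbb E[(\varphi-1_{\mathcal V})T]=o(1)$ by (10). So $\mathbb E'\langle\nabla_y\imath,f(u)\rangle=o(\sqrt N)$, uniformly in $f$. Choosing $f$ to be the direction of $Z=\mathbb E'[\nabla_y\imath\mid u]$ yields $\mathbb E'\|Z\|=o(\sqrt N)$.

We have $\nabla_y\imath=-w-\nabla\ln q(y)$, whose norm is $O(\|w\|+\sqrt N)$. Since $P(\mathcal E)$ is only polynomially small, Gaussian tails give $\mathbb E'\|w\|^4=O(N^2)$, and hence $\mathbb E'\|Z\|^4=O(N^2)$. Interpolating between the first and fourth moments,
$$\big|\,\mathbb E'[w+\nabla\ln q(y)\mid u]\,\big|_2=o(\sqrt N). \tag{11}$$

**Step 3: the score of the output.** Let $\pi$ be the density of $u$ given $\mathcal E$. Differentiating the Gaussian convolution gives
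$$\nabla\ln\pi(u)=-\mathbb E'[z/\sqrt\tau\mid u].$$
Before conditioning on $\mathcal E$, the Gaussian vector $w-z/\sqrt\tau$ is independent of $u$. For every field with $\|f\|\le1$, therefore,
$$\mathbb E'\langle w-z/\sqrt\tau,f(u)\rangle^2\le\frac{1+1/\tau}{P(\mathcal E)}=o(N).$$
Choosing $f$ along the conditional mean shows that $|\mathbb E'[w\mid u]+\nabla\ln\pi(u)|_2=o(\sqrt N)$. Together with (11),
$$\big|\,\nabla\ln\pi(u)-\mathbb E'[\nabla\ln q(y)\mid u]\,\big|_2=o(\sqrt N). \tag{12}$$

**Step 4: case (D).** Here (12) says that $|\nabla\ln\pi(u)|_2=o(\sqrt N)$. But $\mathbb E'\langle u,\nabla\ln\pi(u)\rangle=-N$ and $|u|_2=O(\sqrt N)$. This contradicts Cauchy–Schwarz.

**Step 5: cases (G) and (P).** The field $\nabla\ln q$ is Lipschitz with a constant $\Lambda$ independent of $N$. Moreover $q$ satisfies a logarithmic Sobolev inequality
$$D_{\rm KL}(\pi\|q)\le c_0\int\pi\,\|\nabla\ln(\pi/q)\|^2$$
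with $c_0$ independent of $N$. For a Gaussian factor this is [17]. For a compactly supported law convolved with a Gaussian it is [18], with a constant depending only on the dimension of the factor and the radius of the support. The inequality is preserved under products [17].

By (12), it follows that
$$D_{\rm KL}(\pi\|q)\le c_0\Lambda^2\tau N+o(N).$$

For a lower bound, let $\pi_x$ be the density of $u$ given $x$ and $\mathcal E$. The mutual information between $x$ and $u$ given $\mathcal E$ is at most $\ln|\mathcal X|$, and $D_{\rm KL}(\pi_x\|\phi(\cdot-x))\ge0$. So
$$D_{\rm KL}(\pi\|q)\ge\mathbb E'\ln\frac{\pi_x(u)}{q(u)}-\ln|\mathcal X|\ge\mathbb E'\imath(x;u)-\ln|\mathcal X|.$$
The Hessian of $\imath(x;\cdot)$ has norm at most $1+\Lambda$, so $\mathbb E'\imath(x;u)\ge\theta-(1+\Lambda)\tau N/2$. Also $\theta=NC+O(\sqrt N)$. Combining the two bounds,
$$\ln|\mathcal X|\ge NC-\Big(c_0\Lambda^2+\frac{1+\Lambda}2\Big)\tau N-o(N).$$
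For small $\tau$ this contradicts $\ln|\mathcal X|\le N(C-\delta)$. ∎

## Appendix C: Proof of Corollary 3(b)

Enlarging $r$ if necessary, assume $r=m/2+o(m)$. Put
$$d_0=2^{m-r}=N^{1/2+o(1)},\qquad\ell=\lfloor m/10\rfloor,\qquad k=r-\ell-2.$$
Call $f\in\mathrm{RM}(r,m)$ *light* if its weight is at most $2^\ell d_0=2^{-k-2}N$.

We first count the light words. For independent uniform $a_1,\dots,a_k\in\mathbb F_2^m$, the derivative
$$\partial f(z)=\sum_{I\subseteq\{1,\dots,k\}}f\Big(z+\sum_{i\in I}a_i\Big)$$
has degree at most $\ell+2$. Each argument with $I\ne\emptyset$ is uniform on $\mathbb F_2^m$. For light $f$ and fixed $z$, a union bound therefore gives $\partial f(z)=f(z)$ with probability at least $3/4$.

By Hoeffding's inequality, the majority of $6m+1$ independent derivatives is wrong at $z$ with probability at most $e^{-3m/4}<2^{-m}$. So every light word is the pointwise majority of some $6m+1$ polynomials of degree at most $\ell+2$. The binary entropy of $1/10$ is below $0.47$. For large $N$, the number of light words is thus at most
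$$2^{(6m+1)\sum_{i\le\ell+2}\binom mi}\le2^{N^{0.47}}.$$

Each nonzero difference word causes an ML error with probability at most $e^{-\gamma d_0/2}$. The ML errors with a light difference therefore have total probability at most $\exp(-N^{1/2-o(1)})$. The checked decoder makes such an error only if the ML decoder does.

All other errors occur at squared distance at least $\Delta^2=4\gamma2^\ell d_0=N^{3/5+o(1)}$. Apply Theorem 1 with $\varepsilon=\varepsilon(g)$ and $L=\lceil\ln N\rceil$, so that $S=O(N^{0.55})$. By (4) and (5), $\varepsilon(g^\star)\le(1+o(1))\varepsilon$ and
$$P_{\rm con}(g^\star)\le\exp(-N^{1/2-o(1)})+3L\,\varepsilon\,\exp(-N^{0.05-o(1)})=o(\varepsilon).\qquad∎$$
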